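# A Short Proof of a Corrected Sub-Relaxation Theorem for an Optimal Design Problem with a Quadratic Cost Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fidalgo Prieto and Pedregal proposed an explicit sub-relaxation of a two-phase optimal design problem, with symmetric matrices $L_0,L_1$ in the state law, $L_1-L_0$ non-singular, and symmetric matrices $Q_0,Q_1$ in the cost. Their theorem asserts that it has optimal solutions, and that its minimum bounds the original infimum from below. We show that the existence assertion is false in this generality, and we give a short proof of a corrected version. The lower bound needs no further assumption. Existence holds if $Q_0-\gamma L_0$ and $Q_1-\gamma L_1$ are positive definite for some real $\gamma$, provided a sign rule in the integrand is amended when some $L_j$ is indefinite. In particular, the original theorem holds unchanged for positive definite $L_0,L_1$ and arbitrary symmetric $Q_0,Q_1$. The proof uses no Young measures, semidefinite programming or quasiconvexity.

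*Mathematics Subject Classification:* 49J45

## 1. Introduction

Two materials fill a bounded domain $\Omega\subset\mathbb R^N$, $N>1$. Material $j\in\{0,1\}$ enters the state law through a symmetric matrix $L_j$, and the cost through a symmetric matrix $Q_j$. Throughout, $L_1-L_0$ is non-singular. A design is the characteristic function $\mathcal X$ of the region occupied by material 1. Given $u_0\in H^1(\Omega)$ and $t_1\in[0,1]$, we consider

$$
(\mathcal P)\quad
\begin{cases}
\text{Minimize in }(\mathcal X,u): & \displaystyle I=\int_\Omega \nabla u\cdot[\mathcal XQ_1+(1-\mathcal X)Q_0]\nabla u\,dx\\[2mm]
\text{subject to} & \operatorname{div}\,[\mathcal XL_1+(1-\mathcal X)L_0]\nabla u=0\ \text{ in }\Omega,\\[1mm]
& u\in u_0+H^1_0(\Omega),\quad \int_\Omega\mathcal X\,dx=t_1|\Omega|.
\end{cases}
$$

Ellipticity is not assumed, so the infimum runs over all pairs satisfying the constraints.

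Problems of this kind usually have no optimal design, and one looks for a relaxation or for a bound on it. For conducting materials and costs depending on the gradient, see [1], [3], [8], [12]. The general problem $(\mathcal P)$ was treated by Fidalgo Prieto and Pedregal [5]. They pass to div-curl Young measures, reduce to a semidefinite program for the second moments, apply Lagrange multipliers, and conclude by div-curl quasiconvexity [7]. We know of no other proof of their theorem.

To state it, let $(t,\lambda,\rho)\in[0,1]\times\mathbb R^N\times\mathbb R^N$, and put $h_1=t$, $h_0=1-t$. Sums over $j$ run over $\{0,1\}$. The system

$$
\lambda=\sum_j h_j\lambda_j,\qquad \rho=\sum_j h_jL_j\lambda_j \tag{1}
$$

is equivalent to $h_j\lambda_j=a_j$ for $j=0,1$, where

$$
a_1=(L_1-L_0)^{-1}(\rho-L_0\lambda),\qquad a_0=\lambda-a_1 .
$$

It is solvable unless $h_j=0$ and $a_j\ne0$ for some $j$. When it is solvable, set

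$$
\sigma=\lambda\cdot\rho-\sum_j h_j\,\lambda_j\cdot L_j\lambda_j,\qquad
W(t,\lambda,\rho)=\sum_j h_j\,\lambda_j\cdot Q_j\lambda_j+\inf_{\gamma\in\mathcal A_\sigma}\gamma\sigma, \tag{2}
$$

where

$$
\mathcal A_\sigma=\{\gamma\in\mathbb R:\ \text{for some } j,\ \det(Q_j-\gamma L_j)=0\text{ and }L_j\text{ has an eigenvalue of the sign of }\sigma\}.
$$

We use the natural conventions. The last term in (2) is $0$ if $\sigma=0$, and it is $+\infty$ if $\sigma\neq0$ and the set is empty. When (1) is not solvable, $W=+\infty$.

A triple $(t,\nabla u,V)$ is *admissible* if

$$
t\in L^\infty(\Omega;[0,1]),\quad \int_\Omega t\,dx=t_1|\Omega|,\quad u\in u_0+H_0^1(\Omega),\quad V\in L^2(\Omega;\mathbb R^N),\quad \operatorname{div}V=0 .
$$

Problem $(\mathcal S)$ is to minimize $\int_\Omega W(t,\nabla u,V)\,dx$ over the admissible triples for which this integral is defined. Theorem 1.1 of [5] asserts, with no further hypothesis, that $(\mathcal S)$ has optimal solutions and that its minimum is a lower bound for the infimum of $(\mathcal P)$.

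**In this generality the existence assertion is false**, for two separate reasons (Section 4). First, coercivity may fail. We shall assume

$$
\Gamma:=\{\gamma\in\mathbb R:\ Q_0-\gamma L_0\text{ and }Q_1-\gamma L_1\text{ are positive definite}\}\neq\emptyset. \tag{H}
$$

This holds for all $Q_0,Q_1$ if $L_0,L_1$ are positive definite (take $\gamma$ very negative). It holds for all $L_0,L_1$ if $Q_0,Q_1$ are positive definite (take $\gamma=0$).

Second, when some $L_j$ is indefinite, $\mathcal A_\sigma$ may contain multipliers that are incompatible with the constraint [5, (15)]. The sign has to be tested on the eigenvector:

$$
\mathcal A^*_\sigma=\{\gamma\in\mathbb R:\ \text{for some } j\text{ and some }v\in\mathbb R^N,\ (Q_j-\gamma L_j)v=0\text{ and }\sigma\,v\cdot L_jv>0\}.
$$

Let $W^*$ and $(\mathcal S^*)$ be defined like $W$ and $(\mathcal S)$, with $\mathcal A^*_\sigma$ in place of $\mathcal A_\sigma$. Since $\mathcal A^*_\sigma\subset\mathcal A_\sigma$, we have $W^*\ge W$. Thus the amendment can only improve the bound.

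**Theorem 1.1.** *Let $L_0,L_1,Q_0,Q_1$ be symmetric, with $L_1-L_0$ non-singular.*

1. *The infima of $(\mathcal S)$ and $(\mathcal S^*)$ are lower bounds for the infimum of $(\mathcal P)$.*
2. *If* (H) *holds, then $(\mathcal S^*)$ has optimal solutions. Its minimum is finite when $0<t_1<1$.*
3. *If* (H) *holds and neither $L_0$ nor $L_1$ has eigenvalues of both signs, then $(\mathcal S)=(\mathcal S^*)$. Hence Theorem 1.1 of* [5] *holds as stated in this case, which includes positive definite $L_0,L_1$ with arbitrary symmetric $Q_0,Q_1$.*

The lower bound requires no relaxation theory, because every design is already a competitor, with $\sigma=0$. Existence follows from a single formula, which writes $W^*$ as a countable supremum of functions that pass to weak limits.

The ingredients are classical. Subtracting a multiple of $\lambda\cdot\rho$ is the translation method of Tartar and of Lurie and Cherkaev ([13], [9]; see also [10]). The weak continuity of this product is the div-curl lemma [11], and we reprove the case we need. The analogy with polyconvexity is pointed out in [5]. Semicontinuity of polyconvex integrals when the minors converge only as distributions appears in [4], and taking a supremum under a limit measure is a standard localization argument (see [2]).

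Section 2 gives the formula for $W^*$, and Section 3 proves Theorem 1.1. Section 4, which the proof does not use, explains why the two changes are needed. Section 5 contains some closing comments.

## 2. Reformulation of the integrand as a supremum

Write $M_j(\gamma)=Q_j-\gamma L_j$. For $\gamma\in\mathbb R$ and $p=(p_0,p_1)\in\mathbb R^N\times\mathbb R^N$, put

$$
\ell_{\gamma,p}(t,\lambda,\rho)=\gamma\,\lambda\cdot\rho+\sum_j(2a_j-h_jp_j)\cdot M_j(\gamma)p_j .
$$

This is a multiple of $\lambda\cdot\rho$ plus an affine function of $(t,\lambda,\rho)$.

**Lemma 2.1.** *Under* (H), *at every point of $[0,1]\times\mathbb R^N\times\mathbb R^N$,*

$$
W^*=\sup\{\ell_{\gamma,p}:\ \gamma\in\Gamma,\ p\in\mathbb R^N\times\mathbb R^N\}. \tag{3}
$$

*The supremum is unchanged if $\gamma$ and $p$ are restricted to be rational.*

*Proof.* The set $\Gamma$ is an open interval. If $\gamma'\in\Gamma$, and $M_j(\gamma)v=0$ with $v\neq0$, then

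$$
0<v\cdot M_j(\gamma')v=(\gamma-\gamma')\,v\cdot L_jv . \tag{4}
$$

For $\sigma\ne0$, it follows that $\sigma\,v\cdot L_jv>0$ if and only if $\gamma\sigma>\gamma'\sigma$. We deduce that

$$
\inf_{\gamma\in\mathcal A^*_\sigma}\gamma\sigma=\sup_{\gamma'\in\Gamma}\gamma'\sigma . \tag{5}
$$

Indeed, the equivalence gives "$\ge$". If the right side is finite, it equals $\gamma\sigma$ for an endpoint $\gamma$ of $\Gamma$. One of the matrices $M_j(\gamma)$ is singular there, and the equivalence shows that $\gamma\in\mathcal A^*_\sigma$. For $\sigma=0$, (5) holds by convention.

Suppose that (1) is solvable. By (5) and the definition of $\sigma$,

$$
W^*=\sup_{\gamma\in\Gamma}\Big[\gamma\,\lambda\cdot\rho+\sum_jh_j\,\lambda_j\cdot M_j(\gamma)\lambda_j\Big].
$$

Since $a_j=h_j\lambda_j$, the bracket equals

$$
\ell_{\gamma,p}+\sum_jh_j\,(p_j-\lambda_j)\cdot M_j(\gamma)(p_j-\lambda_j).
$$

It is therefore the maximum of $\ell_{\gamma,p}$ over $p$, which proves (3).

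If (1) is not solvable, then $h_j=0$ and $a_j\ne0$ for some $j$. For $\gamma\in\Gamma$, the function $\ell_{\gamma,p}$ is then affine and non-constant in $p_j$, so both sides of (3) are $+\infty$.

The last assertion follows from continuity in $(\gamma,p)$. $\square$

## 3. Lower bound and existence of optimal solutions

**Proof of part 1.** Let $(\mathcal X,u)$ satisfy the constraints of $(\mathcal P)$. Put $t=\mathcal X$ and $V=[\mathcal XL_1+(1-\mathcal X)L_0]\nabla u$. The triple $(t,\nabla u,V)$ is admissible, and $\lambda_0=\lambda_1=\nabla u$ solves (1). Hence $\sigma=0$, and the cost of this triple equals $I$ in both $(\mathcal S)$ and $(\mathcal S^*)$. $\square$

**Proof of part 2.** Fix $\gamma_0\in\Gamma$, and put $G=W^*-\gamma_0\,\lambda\cdot\rho$. Choose $\gamma=\gamma_0$ and $p_j=a_j$ in (3). Since $2-h_j\ge1$, $\lambda=a_0+a_1$ and $\rho=L_0a_0+L_1a_1$, there is $c>0$ such that

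$$
G\ge\sum_ja_j\cdot M_j(\gamma_0)a_j\ge c\,(|\lambda|^2+|\rho|^2). \tag{6}
$$

For an admissible triple $z=(t,\nabla u,V)$, we have $\int_\Omega V\cdot\nabla(u-u_0)\,dx=0$. Its cost is therefore

$$
J(z)=\int_\Omega G(z)\,dx+\gamma_0\int_\Omega V\cdot\nabla u_0\,dx . \tag{7}
$$

*Compactness.* If $J\equiv+\infty$, any admissible triple, such as $(t_1,\nabla u_0,0)$, is optimal. Otherwise let $z_k=(t_k,\nabla u_k,V_k)$, $k\geq 2$, be a minimizing sequence of finite cost. By (6) and (7), $\nabla u_k$ and $V_k$ are bounded in $L^2$, and the non-negative functions $G(z_k)$ are bounded in $L^1$.

Apply the Poincaré inequality and Rellich's theorem to $u_k-u_0\in H^1_0(\Omega)$. Along a subsequence, $z_k\rightharpoonup z=(t,\nabla u,V)$ in $L^2$, and $u_k\to u$ strongly in $L^2$. The constraints are closed and convex, so $z$ is admissible. We may also assume that $G(z_k)\,dx$ converges weakly-$*$ to a non-negative measure $\mu$ on $\Omega$. Then

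$$
\mu(\Omega)\le\liminf_k\int_\Omega G(z_k)\,dx .
$$

*Passage to the limit.* For $\varphi\in C_c^\infty(\Omega)$, testing $\operatorname{div}V_k=0$ with $\varphi u_k$ gives

$$
\int_\Omega\varphi\,V_k\cdot\nabla u_k\,dx=-\int_\Omega u_k\,V_k\cdot\nabla\varphi\,dx\ \longrightarrow\ -\int_\Omega u\,V\cdot\nabla\varphi\,dx=\int_\Omega\varphi\,V\cdot\nabla u\,dx .
$$

So, for each $\gamma\in\Gamma$ and each $p$, the inequality $G(z_k)\ge\ell_{\gamma,p}(z_k)-\gamma_0V_k\cdot\nabla u_k$ passes to the limit in the sense of distributions:

$$
\mu\ge\big(\ell_{\gamma,p}(z)-\gamma_0V\cdot\nabla u\big)\,dx .
$$

The density $g$ of the absolutely continuous part of $\mu$ thus satisfies $g\ge\ell_{\gamma,p}(z)-\gamma_0V\cdot\nabla u$ almost everywhere. Taking the supremum over the countably many rational $(\gamma,p)$, Lemma 2.1 gives $g\ge G(z)$ almost everywhere. Hence

$$
\int_\Omega G(z)\,dx\le\mu(\Omega)\le\liminf_k\int_\Omega G(z_k)\,dx .
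$$

The last term in (7) is weakly continuous. Thus $J(z)\le\liminf_kJ(z_k)$, and $z$ is optimal.

*Finiteness.* By (6) and (7), $J$ is bounded below. Let $0<t_1<1$, and take $t\equiv t_1$. If $\Gamma$ is bounded, (5) shows that $(t_1,\nabla u_0,0)$ has finite cost.

If $\Gamma$ is unbounded, then $L_0,L_1$ are both positive semidefinite or both negative semidefinite. They have no common null vector, so $L=t_1L_1+(1-t_1)L_0$ is definite. Solve $\operatorname{div}L\nabla u=0$ in $u_0+H^1_0(\Omega)$, and put $V=L\nabla u$. Then $\lambda_0=\lambda_1=\nabla u$ and $\sigma=0$, so the cost is finite. $\square$

**Proof of part 3.** Let $\sigma\ne0$ and $\gamma\in\mathcal A_\sigma$, with index $j$. Take $v\neq0$ with $M_j(\gamma)v=0$. By (4), $v\cdot L_jv\ne0$. Since $L_j$ is semidefinite and has an eigenvalue of the sign of $\sigma$, we get $\sigma\,v\cdot L_jv>0$. Hence $\mathcal A_\sigma=\mathcal A_\sigma^*$, and $W=W^*$. $\square$

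## 4. When the sub-relaxation fails

In the following three examples,

$$
\Omega=(0,\pi)^2,\qquad t_1=\tfrac12,\qquad L_0=\operatorname{diag}(1,-1),\qquad L_1=2L_0 .
$$

All the hypotheses of [5, Theorem 1.1] are satisfied. We write $\mathrm{Id}$ for the identity matrix, and $s$ for a real parameter.

**Example 4.1 (existence can fail without (H)).** Let $Q_j=L_j$ and $u_0=x_1$. For $\sigma\neq0$ we have $\mathcal A_\sigma=\mathcal A^*_\sigma=\{1\}$. So $W=W^*=\lambda\cdot\rho$ wherever (1) is solvable, and no admissible triple has cost $-\infty$. But $t\equiv\frac12$, $u=x_1$, $V\equiv(s,0)$ has cost $\pi^2s$, which is unbounded below. Neither $(\mathcal S)$ nor $(\mathcal S^*)$ has an optimal solution.

Here $M_0(1)=M_1(1)=0$, so "definite" cannot be weakened to "semidefinite" in (H).

**Example 4.2 (the original sign rule can fail under (H)).** Let $Q_j=\mathrm{Id}$ and $u_0=0$, so that $0\in\Gamma$. Take $t\equiv\frac12$, $u=0$ and $V\equiv(s,0)$, with $s\ne0$. Then

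$$
\lambda_1=-\lambda_0=(2s,0),\qquad \sigma=-6s^2,\qquad \mathcal A_\sigma=\{\pm1,\pm\tfrac12\}.
$$

Hence $W=4s^2-6s^2=-2s^2$, and $(\mathcal S)$ is unbounded below, although $I\geq0$. By contrast, $\mathcal A^*_\sigma=\{-1,-\frac12\}$ and $W^*=7s^2$.

**Example 4.3 (no choice of integrand gives a finite bound in general).** Let $Q_j=-\mathrm{Id}$ and $u_0=0$. Let $\mathcal X$ be the characteristic function of $\{x_1<\pi/2\}$, and put $u=s\sin x_1\sin x_2$. The state equation holds in each half of $\Omega$, and the normal flux vanishes on both sides of $x_1=\pi/2$. So the pair satisfies the constraints of $(\mathcal P)$. Its cost is $-\pi^2s^2/2$, and the infimum of $(\mathcal P)$ is $-\infty$.

We now compare $(\mathcal S^*)$ and (H) with the semidefinite program from which the integrand is derived in [5, Section 3]. For $0<t<1$, the value of that program is $\sum_jh_j\,\lambda_j\cdot Q_j\lambda_j+m(\sigma)$, where

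$$
m(\sigma)=\inf\Big\{\sum_jh_j\operatorname{tr}(Q_jX_j):\ X_j=X_j^\top\ge0,\ \sum_jh_j\operatorname{tr}(L_jX_j)=\sigma\Big\}.
$$

**Proposition 4.4.** *Let $0<t<1$.*

1. *If* (H) *holds, the value of this program is $W^*$.*
2. *If* (H) *fails and $\varepsilon>0$, then after replacing each $Q_j$ by $Q_j-\varepsilon\,\mathrm{Id}$, the value is $-\infty$ whenever the program is feasible.*

*Proof.* 1. For $\gamma\in\Gamma$, the cost of a feasible pair is $\gamma\sigma+\sum_jh_j\operatorname{tr}(M_j(\gamma)X_j)\ge\gamma\sigma$. If $\sigma=0$, the zero pair attains this bound. If $\gamma\in\mathcal A^*_\sigma$, with index $j$ and vector $v$, then

$$
X_j=\frac{\sigma\,vv^\top}{h_j\,v\cdot L_jv},\qquad X_{1-j}=0
$$

is feasible and has cost $\gamma\sigma$. Now use (5).

2. Consider the compact convex set

$$
K=\Big\{\Big(\sum_jh_j\operatorname{tr}(L_jX_j),\ \sum_jh_j\operatorname{tr}(Q_jX_j)\Big):\ X_j\ge0,\ \sum_jh_j\operatorname{tr}X_j=1\Big\}.
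$$

Suppose that $K$ misses the ray $\{0\}\times(-\infty,0]$. Strict separation gives $\alpha\in\mathbb R$ and $\beta\ge0$ with $\alpha l+\beta q>0$ for all $(l,q)\in K$. By compactness we may increase $\beta$ slightly, and so assume $\beta>0$. Testing with one $X_j$ of rank one and the other zero shows that $-\alpha/\beta\in\Gamma$, a contradiction.

Hence some pair gives a point of the ray. Adding a positive multiple of this pair preserves feasibility, and large multiples drive the perturbed cost to $-\infty$. $\square$

The second part is a variant of Finsler's lemma [6]. It shows that (H) is the weakest condition under which the program of [5] stays bounded below after all small perturbations of $Q_0,Q_1$.

## 5. Final remarks

Theorem 1.1 gives the lower bound of [5] with no added hypothesis. It gives existence for $(\mathcal S^*)$ under (H), and for $(\mathcal S)$ itself when, in addition, each $L_j$ is semidefinite. Examples 4.1 and 4.2 show that neither restriction can simply be dropped. Optimal solutions may still exist for particular data outside these hypotheses, and we have not classified those cases.

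We make no claim that the minimum of $(\mathcal S^*)$ equals the infimum of $(\mathcal P)$, and we do not address the conjecture in [5, Section 7].
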